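\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}

\title{Deciding whether two quadratic surfaces meet in a lattice point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Hilbert's tenth problem for two quadratic equations is decidable as soon as one of the equations has rank at least $31$. Nothing is assumed about the other equation, about singularities, or about the real points of the intersection. We also prove that one quadratic equation together with one quadratic inequality is decidable over the integers in every dimension.

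\medskip
\noindent{\bf Keywords} Intersection of quadrics, Hilbert's tenth problem, Integer QCQP, S-procedure, Local--global principle.
\end{abstract}

\section{Introduction}

P\'olik and Terlaky \cite[2007]{PT} asked for a way to decide whether two quadrics intersect. For real points, the question was answered by Nguyen, Sheu and Xia \cite[2020]{NSX}, and recently by a theorem of the alternative of Wang, Sheu and Nguyen \cite[2026]{WSN}. Two real quadrics can be disjoint only if some combination of their equations is convex, or if one quadric separates the other.

We study the same question for integer points. Let $f,g\in\Z[x_1,\dots,x_n]$ have degree at most two, let $F,G$ be their quadratic parts, and put
$$\PP=\{x\in\Z^n: f(x)=g(x)=0\}.$$
For one quadratic equation, solvability in integers is decidable by Siegel \cite[1972]{Siegel}; see also Grunewald and Segal \cite[1981]{GS81}. For arbitrarily many it is undecidable \cite{Mat,Jer}. For two equations we know of no earlier algorithm that is free of non-degeneracy assumptions on the pair, however many variables it has. Our main result (Theorem \ref{main}) is that
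\begin{center}
{\it there is an algorithm which decides whether $\PP=\emptyset$ whenever ${\rm rank}(G)\ge31$.}
\end{center}
Here $f$ is arbitrary. In particular, the problem is decidable for every pair that really involves more than $60$ variables (Corollary \ref{sixty}).

One might expect real and congruence conditions to settle the matter when there are this many variables. They do not.

\begin{example}\label{ex1}
In the variables $b,c,u_1,\dots,u_m$, let
$$f=1+2m\sum_{i=1}^m u_i^2-b,\qquad g=(2c+1)b+\sum_{i=1}^m i\,u_i^2 .$$
Every non-trivial combination of $F$ and $G$ has rank at least $m$, and the real intersection is a smooth graph over $\R^m$. There are solutions modulo every odd number, with $u=0$, and modulo every power of $2$, with $u=(1,0,\dots,0)$. However, $f=0$ gives $b>\sum iu_i^2$, while $|2c+1|\ge1$ for $c\in\Z$. Hence $\PP=\emptyset$.
\end{example}

The closest earlier work, on which we build, is of three kinds.
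\begin{itemize}
\item One quadratic constraint. Grunewald and Segal \cite[2004]{GS04} decide one quadratic equation together with linear inequalities. We use their algorithm as a subroutine, and we borrow the idea of moving a solution to infinity by integral isometries. One quadratic inequality together with linear inequalities is in NP, by Del Pia, Dey and Molinaro \cite[2017]{DDM}.
\item The circle method. The method of Birch \cite[1962]{Birch}, as refined by Dietmann \cite[2015]{Diet} and Schindler \cite[2015]{Sch}, gives a local--global principle when {\it every} non-trivial rational combination of $F,G$ has rank at least $13$ and $F=G=0$ has a non-singular real solution. See \cite{vI} for inhomogeneous systems, and \cite{HBP,Munshi} for smooth pairs of forms in fewer variables. Rational points are treated in \cite{CTSSD}. None of these results decides the existence of integer points for all pairs with a combination of small rank, or with a semidefinite combination.
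\item The S-lemma with equality. The real problem (QP1EQC), which minimizes a quadratic function on a quadric, was solved by Xia, Wang and Sheu \cite[2016]{XWS}. It handles a degenerate case in \cite{NSX}. Its integer version plays the same role here.
\end{itemize}

Our scheme has the following parts.
\begin{itemize}
\item We classify the pairs that have a convex combination (Lemma \ref{types}). Either the search for solutions can be confined, or there are changes of variables which fix one equation and make the linear part of the other large.
\item From the classification we derive an S-procedure on the lattice (Theorem \ref{sproc}). It solves the integer (QP1EQC) in every dimension when the optimal value is finite (Theorem \ref{qp}). This settles the pairs with a rational combination of small rank.
\item For the other pairs, we use the large linear part to create a non-singular real solution at a large scale, and apply the circle method there (Theorem \ref{hasse}).
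\end{itemize}

\noindent{\bf Notations}

A {\it quadratic} is a polynomial of degree at most two, with rational coefficients unless stated otherwise. The quadratic parts of $f,g,k,e,h$ are $F,G,K,E,H$. We use the same letter for a form $K(x)$, its bilinear form $K(x,y)$ and its symmetric matrix, whose null space is $\Nul(K)$. A vector $p\ne0$ is {\it null} if $K(p)=0$. A rational form is {\it split} if it is binary and rationally equivalent to $a_1a_2$. A zero of a system is {\it non-singular} if the gradients are linearly independent there. A {\it lattice map} is an affine bijection of $\R^n$ that maps $\Z^n$ onto itself. We write $A\ll B$ for $A=O(B)$, and $\|\cdot\|$ for the sup-norm distance to the nearest integer point.

\section{Preliminary results}

We use Tarski's decision procedure for the real field \cite{Tarski} and the following five theorems.

\begin{theorem}[\cite{GS04}]\label{GS}
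It is decidable whether a rational system consisting of one quadratic equation and finitely many linear equations, linear inequalities and congruences has an integer solution.
\end{theorem}

\begin{theorem}[Finsler, Calabi; see \cite{PT,WSN}]\label{finsler}
Let $K,E$ be real quadratic forms on $\R^n$.
\begin{itemize}
\item[\rm(a)] If $K$ is indefinite and $E\ge0$ on $\{K=0\}$, then $E+\lambda K\succeq0$ for some $\lambda\in\R$.
\item[\rm(b)] If $n\ge3$ and $K,E$ have no common null vector, then some combination of them is positive definite.
\end{itemize}
\end{theorem}

\begin{theorem}[Hasse, Demyanov; see \cite{BLM}]\label{padic}
Let $\ell$ be a prime. Over $\Q_\ell$, a quadratic form in at least $5$ variables has a null vector, and two quadratic forms in at least $9$ variables have a common null vector.
\end{theorem}

\begin{theorem}[\cite{BHC,MT}]\label{cocompact}
Let $Q$ be a quadratic form over a totally real number field, with no null vector over that field. Every arithmetic subgroup of its orthogonal group is cocompact in the product of the real orthogonal groups of the conjugates of $Q$.
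\end{theorem}

\begin{theorem}[{\cite[Lemma 12.6]{Dav}}]\label{shrink}
Let $A$ be a real symmetric $n\times n$ matrix and $T\ge2$. Put
$\mathcal H(Y)=\{v\in\Z^n:|v|_\infty<Y,\ \|Av\|<Y/T^2\}$.
Then $\#\mathcal H(T)\ll_n (T/Y)^n\,\#\mathcal H(Y)$ for $0<Y\le T$.
\end{theorem}

We also need three facts of a standard kind.

\begin{lemma}\label{smooth}
Let $F,G$ be quadratic forms over $\R$ or $\Q_\ell$, with a common zero $v\notin\Nul(F)\cap\Nul(G)$. If every non-trivial combination of $F,G$ has a non-singular zero, then so does the system $F=G=0$.
\end{lemma}

\begin{proof}
If $v$ is singular, we may replace $F,G$ by combinations so that $Fv=0\ne Gv$. The non-singular zeros of $F$ span the space, so one of them, $y$, has $G(v,y)\neq0$. Choose $t$ such that $z=y+tv$ has $G(z)=0$. Then $F(z)=0$, $Fz\ne0$ and $F(z,v)=0\ne G(z,v)$. So $z$ is non-singular.
\end{proof}

\begin{lemma}\label{power}
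{\rm(a)} If the linear part of a rational affine map has only algebraic units as eigenvalues, then a positive power of the map is a lattice map.

{\rm(b)} If the coefficients of a one-parameter group $\gamma_t$ of affine maps lie in $\Q[t]$, then there is $q\ge1$ such that $\gamma_t$ is a lattice map for all $t\in q\Z$.
\end{lemma}

\begin{proof}
(a) Write the map as $\gamma\in GL_{n+1}(\Q)$. It stabilizes the lattice $\Z[\gamma]\Z^{n+1}$ and permutes the finitely many sublattices having the same index as $\Z^{n+1}$. (b) Clear denominators, using $\gamma_0={\rm id}$ and $\gamma_t^{-1}=\gamma_{-t}$.
\end{proof}

A {\it hyperbolic pair} for a real form $Q$ consists of null vectors $p,p'$ with $Q(p,p')=1$. If $Q$ is non-degenerate and indefinite, every vector $a$ lies in the span of some hyperbolic pair, and then
\begin{equation}\label{decomp}
a=Q(a,p')\,p+Q(a,p)\,p'.
\end{equation}

\begin{lemma}\label{rot}
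Let $\F\subset\R$ be a totally real number field and $Q$ a non-degenerate form on an $\F$-space $V$. Suppose that $Q$ is indefinite on $V\otimes_\F\R$ and definite under every other embedding of $\F$. If $\F=\Q$, suppose that $Q$ is not split. Then, for a dense set of hyperbolic pairs $(p,p')$, there are an algebraic unit $\varepsilon>1$ and an isometry $\gamma$ of $V$ such that $\gamma p=\varepsilon p$, $\gamma p'=\varepsilon^{-1}p'$, and $\gamma$ fixes $\{p,p'\}^\perp$ pointwise. For these pairs, $p$ is not a multiple of a vector of $V$, and
\begin{equation}\label{limit}
\varepsilon^{-j}\gamma^ja\longrightarrow Q(a,p')\,p\qquad(j\to\infty)\quad\text{for every }a.
\end{equation}
\end{lemma}

\begin{proof}
Given a hyperbolic pair, approximate its sum and its difference by orthogonal vectors $v,v'\in V$, and put $\delta=-Q(v)Q(v')>0$. We can arrange that $\delta$ is not a square in $\F$. If $\F\neq\Q$, this holds because $\delta$ has a negative conjugate. If $\F=\Q$ and $\dim V=2$, it holds by hypothesis. If $\F=\Q$ and $\dim V\ge3$, the form on $v^\perp$ represents all non-zero residues modulo a large prime. By weak approximation we choose $v'$ so that $\delta$ is a non-residue.

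On the plane spanned by $v,v'$, the form $Q/Q(v)$ is the norm form of $\F(\sqrt\delta)$. By Dirichlet's theorem, the unit rank of this field exceeds that of $\F$ by one. Hence it contains a unit $\varepsilon>1$ of relative norm $1$. Let $\gamma$ be multiplication by $\varepsilon$ or $\varepsilon^{-1}$ on the plane, and the identity on its orthogonal complement. The eigenlines in the plane are its two null lines. They are close to the given pair and contain no non-zero vector of $V$.
\end{proof}

\section{Solving the integer (QP1EQC)}

In this section $k,e$ are quadratics in any number $n$ of variables, and
$$X=\{x\in\Z^n:k(x)=0\},\qquad S=\{x\in\R^n:k(x)=0,\ e(x)\le0\}.$$

\subsection{Pairs with a convex combination}\label{convex}

\begin{definition}
\begin{itemize}
\item[(a)] A subset of $\R^n$ is {\it thin} if it is covered by finitely many slabs $\{|L|\le C\}$, where each $L$ is a non-zero rational linear form.
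\item[(b)] A {\it descent} consists of an integer $\rho$ and a finite set $\Sigma$ of lattice maps preserving both $k$ and $e$, such that every $x\in S$ with $|x|>\rho$ satisfies $|\gamma x|<|x|$ for some $\gamma\in\Sigma$.
\item[(c)] A {\it drift} is a non-constant real affine function $d$ for which there are lattice maps $\gamma_j$ and numbers $T_j\to\infty$ such that
$$k\circ\gamma_j=k,\qquad e\circ\gamma_j-e\ \text{ is affine},\qquad (e\circ\gamma_j-e)/T_j\to d .$$
\end{itemize}
\end{definition}

The integer points of a thin set lie on finitely many rational hyperplanes. If there is a descent, every value of $e$ on $S\cap\Z^n$ is taken at a point of $S\cap\Z^n$ with $|x|\le\rho$. Finally, since $\gamma_j$ preserves $X$,
\begin{equation}\label{sign}
e\text{ is bounded below on }X\quad\Longrightarrow\quad\text{every drift is non-negative on }X.
\end{equation}

For the rest of this subsection assume that
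\begin{equation}\label{standing}
\Nul(K)\cap\Nul(E)=\{0\}\quad\text{and}\quad E+\lambda K\succeq0\ \text{ for some }\lambda\in\R.
\end{equation}
The admissible $\lambda$ form an interval, which is a semialgebraic set defined over $\Q$. We take $\lambda$ rational if possible. Otherwise the interval is a single algebraic number. Put $h=e+\lambda k$ and $N=\Nul(H)$. Note that $h\le0$ on $S$. The letter $\psi$ always denotes a real quadratic whose quadratic part is positive definite in the variables displayed. The following coordinates are all computable.

\medskip
\noindent{\bf Case 1}: $\lambda$ is rational. Take rational coordinates $u$ on $\R^n/N$ and $(a,b)$ along $N$, where $b=(b_1,\dots,b_s)$ runs over the null space of $K|_N$. Any of these groups of variables may be absent. Completing the square in $a$ gives
\begin{equation}\label{nf1}
k=K_1(a)+\sum_{i=1}^s b_i\,m_i(u)+k_0(u),
\end{equation}
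where $K_1$ is non-degenerate and the $m_i$ are affine. By \eqref{standing}, the linear parts of the $m_i$ are linearly independent. Moreover, $h$ is $\psi(u)$ minus a linear form in $(a,b)$. If that form involves $b$, we take it as the new $b_1$ and complete the square in $a$ again. So we may assume \eqref{nf1} together with one of
$$h=\psi(u),\qquad h=\psi(u)-L(a)\ \ (L\ne0),\qquad h=\psi(u)-b_1 .$$
In this case we put $\bar a=a$.

\medskip
\noindent{\bf Case 2}: $\lambda$ is irrational. Then $N\ne\{0\}$ and $K|_N$ is not definite, since otherwise a nearby rational number would be admissible. Let $\F=\Q(\lambda)$. For each embedding $\sigma$ of $\F$, let $N_\sigma\subset\mathbb C^n$ be the null space of $E+\sigma(\lambda)K$. These spaces are conjugate to one another, and pairwise orthogonal for $K$ and $E$.

Let $\sigma\ne{\rm id}$ and $0\ne v\in N_\sigma$, and let $v^*$ be the complex conjugate of $v$. By \eqref{standing}, $Hv=(\lambda-\sigma(\lambda))Kv\ne0$. Since $H\succeq0$,
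$$(\lambda-\sigma(\lambda))\,K(v,v^*)=H(v,v^*)>0 .$$
By orthogonality, $\sigma$ is real. From now on we regard $N_\sigma$ as a real space, on which $K$ is definite. Thus $\F$ is totally real, and $K$ has no null vector in $V=N\cap\F^n$. In particular $K|_N$ is non-degenerate, hence indefinite, and Lemma \ref{rot} applies to $V$.

The space $M=\bigoplus_\sigma N_\sigma$ is rational, has dimension at least $4$, and is non-degenerate for $K$. Its $K$-orthogonal complement $U$ is also $E$-orthogonal to it. Use variables $a\in M$ and $u\in U$, and write $a=\bar a+a'$ with $\bar a\in N$ and $a'\in\bigoplus_{\sigma\ne{\rm id}}N_\sigma$. After a rational translation,
\begin{equation}\label{nf2}
k=K(a)+k_0(u),\qquad e=E(a)-L(a)+e_0(u),\qquad h=\psi(u,a')-L(\bar a),
\end{equation}
where $L$ is a rational linear form on $M$. If $L\ne0$, then $L|_N\neq0$ by conjugation. An isometry $\gamma$ of $V$ acts on $N_\sigma$ as $\sigma(\gamma)$, and we let it fix $u$. This is a rational map that preserves $K(a)$ and $E(a)$. Its powers are bounded on each $N_\sigma$ with $\sigma\ne{\rm id}$.

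\begin{lemma}\label{types}
Under \eqref{standing}, the pair $(k,e)$ belongs to one of the following types and has the stated property. In types {\rm(B1)--(B5)}, $K$ is indefinite and a drift exists.
\begin{itemize}
\item[\rm(A1)] $h=\psi(u)$. Then $u$ is bounded on $S$.
\item[\rm(A2)] $h=\psi(u)-L(a)$, $s=0$, $K_1$ is definite. Then $S$ is bounded.
\item[\rm(A3)] $h=\psi(u)-L(a)$, $s=0$, $K_1=a_1a_2$. Then $\min(|a_1|,|a_2|)$ is bounded on $S$.
\item[\rm(A4)] $h=\psi(u)-b_1$, $s=1$, $a$ is absent. Then $m_1$ is bounded on $S$.
\item[\rm(A5)] $\lambda$ is irrational, $L=0$. Then there is a descent.
\item[\rm(B1)] $h=\psi(u)-L(a)$, $s\ge1$. Then $\pm m_1$ are drifts.
\item[\rm(B2)] $h=\psi(u)-b_1$, $s\ge2$. Then $\pm m_2$ are drifts.
\item[\rm(B3)] $h=\psi(u)-b_1$, $s=1$, $a$ is present. Then $K_1(w)m_1$ is a drift for every rational $w$ with $K_1(w)\ne0$, and $m_1$ is bounded on $S\cap\{m_1K_1(a)\ge0\}$.
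\item[\rm(B4)] $h=\psi(u)-L(a)$, $s=0$, $K_1$ is indefinite and not split. Then, for a dense set of hyperbolic pairs in $N$, the function $-L(p)K(\bar a,p')$ is zero or a drift.
\item[\rm(B5)] $\lambda$ is irrational, $L\ne0$. Then the conclusion of {\rm(B4)} holds.
\end{itemize}
\end{lemma}

\begin{proof}
The list exhausts the normal forms above, and (A1) follows from $h\le0$.

In (A2) and (A3), on $S$ we have $|u|^2\ll1+|a|$. Hence $|K_1(a)|=|k_0(u)|\ll1+|a|$, which gives both claims.

In (A4) and (B3), consider a point of $S$ with $m_1K_1(a)\ge0$; in (A4) this is no restriction. We have $\psi(u)\le b_1$. If $b_1\le1$, then $u$ is bounded. If $b_1\ge1$, then \eqref{nf1} gives $|b_1m_1|\le|k_0(u)|\ll b_1$. In both cases $m_1$ is bounded.

In (A5), \eqref{nf2} shows that $u$, $a'$ and $K(\bar a)$ are bounded on $S$. So every limit of $x/|x|$, as $x\to\infty$ in $S$, lies in the compact set of unit null vectors of $N$. The isometries of $V$ that act as lattice maps form an arithmetic group $\Gamma$, which preserves $k$ and $e$. By Theorem \ref{cocompact}, every real isometry of $N$ has the form $c\gamma$, with $\gamma\in\Gamma$ and $c$ in a fixed compact set. Real isometries can make a given unit null vector $p$ arbitrarily short. Hence the linear part of some $\gamma\in\Gamma$ maps $p$, and a neighbourhood of $p$, into the ball of radius $1/2$. A finite subcover gives a descent.

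For (B1) and (B3), take a rational vector $w$ and let $\gamma_t$ be the one-parameter group
$$a\mapsto a+t\,m_1w,\qquad b_1\mapsto b_1-2tK_1(a,w)-t^2K_1(w)m_1,$$
which fixes the other variables. It preserves $k$, so $e\circ\gamma_t-e=h\circ\gamma_t-h$. This difference is $-tL(w)m_1$ in (B1), and $2tK_1(a,w)+t^2K_1(w)m_1$ in (B3). For (B2), use $b_1\mapsto b_1+tm_2$, $b_2\mapsto b_2-tm_1$, for which the difference is $-tm_2$. Lemma \ref{power}(b) with $t\to\pm\infty$ gives the drifts. In these three types $K$ is indefinite, because it involves $b_1$ but not $b_1^2$.

In (B4) and (B5), $K|_N$ is indefinite. Take $\gamma$ from Lemma \ref{rot}, and replace it by a power which is a lattice map. Then $k\circ\gamma^j=k$ and $e\circ\gamma^j-e=L(a)-L(\gamma^ja)$. Divide by $\varepsilon^j$ and use \eqref{limit}. The limit is $-L(p)K(\bar a,p')$. Since the null vectors span $N$, we can have $L(p)\ne0$, and then the limit is non-constant.
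\end{proof}

\subsection{An S-procedure on the lattice}

\begin{theorem}\label{sproc}
Let $n\ge1$ and suppose that $e$ is bounded below on $X$. Then at least one of the following holds.
\begin{itemize}
\item[\rm(i)] $\Nul(K)\cap\Nul(E)\ne\{0\}$, or $e+\lambda k$ is constant for some $\lambda\in\Q$.
\item[\rm(ii)] There is a finite union $\Pi$ of rational polyhedra such that $X\subset\Pi$ and $S\cap\Pi$ is thin.
\item[\rm(iii)] There is a descent.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that (i) and (ii) fail. Then $S$ is not thin, and $X$ is not contained in finitely many rational hyperplanes. In particular $X\neq\emptyset$.

\medskip
\noindent{\it Step 1: $E+\lambda K\succeq0$ for some real $\lambda$.}
If $K=0$, then $k$ must be the zero polynomial. So $X=\Z^n$ and $E\succeq0$. Otherwise there are rational affine coordinates $(z,y)$ in which
$$z=t,\quad k=Q(t)-c\qquad\text{or}\qquad z=(t,r),\quad k=Q(t)-r,$$
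where $Q$ is a non-degenerate form and $c$ is a constant.

The set $X$ is invariant under a full lattice of translations in $y$. So, for each $z$ occurring in $X$, the polynomial $e(z,\cdot)$ is bounded below on a lattice coset. Its quadratic part $B$ is therefore positive semidefinite, and its linear part vanishes on $\Nul(B)$. These $z$ affinely span the $z$-space. Hence
$$e=B(y-y(z))+e_0(z)$$
with $y(z)$ affine. We have $e_0\le e$. Also $e_0$ is bounded below on $X$, because $y$ can be translated to within bounded distance of $y(z)$. It suffices to find $\lambda$ for the quadratic part $E_0$ of $e_0$.

\smallskip
\noindent$\bullet$ Let $k=Q(t)-c$. Then $Q$ is indefinite and not split, since otherwise $X$ lies on finitely many rational hyperplanes. Take a point of $X$ with $t=t_0\ne0$, and let $p$ be a null vector of $Q$. There is a hyperbolic pair $(p,p')$ with $Q(t_0,p')\ne0$. Indeed, in dimension at least $3$ the null cone is not covered by two hyperplanes, and in dimension $2$ the rational vector $t_0$ is not null. Apply Lemmas \ref{rot} and \ref{power} to a nearby pair $(\tilde p,\tilde p')$. The points $\gamma^jt_0$ occur in $X$, so
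$$0\le\lim_{j\to\infty}\varepsilon^{-2j}e_0(\gamma^jt_0)=Q(t_0,\tilde p')^2E_0(\tilde p).$$
By continuity $E_0(p)\ge0$, and Theorem \ref{finsler}(a) gives $\lambda$.

\smallskip
\noindent$\bullet$ Let $k=Q(t)-r$, and write $e_0=\alpha r^2+(L(t)+\beta)r+e_1(t)$ with $L$ linear. Since $X\ne\emptyset$, all $t$ in a coset of some full rational lattice $\Lambda$ occur in $X$, with $r=Q(t)$. So $e_0(t,Q(t))$ is bounded below on that coset. Its terms of highest degree show that $\alpha\ge0$. If $\alpha=0$, they also show that $L=0$ and that $e_0+\beta k=e_1+\beta Q$ is convex.

Let $\alpha>0$. If $Q$ is definite, then $E_0+\lambda Q\succ0$ for a suitable $\lambda$. If $Q=t_1t_2$, then on $S$ the inequality $e_0\le0$ gives $|t_1t_2|=|r|\ll1+|t|$. Then $S$ is thin, which was excluded. In the remaining case, Lemma \ref{rot} shows that the null vectors $p$ of irrational direction are dense in the null cone of $Q$. For such $p$, the group $Q(p,\Lambda)$ is dense in $\R$. Choose points $T_jp+w_j$ of the coset with $T_j\to\infty$ and $w_j\to w$. For $\mu\in\Lambda$,
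$$Q(T_jp+w_j+\mu)/T_j\to2Q(p,w+\mu),\qquad\text{so}\qquad E_0\big(p,\,2Q(p,w+\mu)\big)\ge0 .$$
By density, $E_0(t,r)\ge0$ whenever $Q(t)=0$. Theorem \ref{finsler}(a) again gives $\lambda$.

\medskip
\noindent{\it Step 2: only type {\rm(A5)} can occur.}
Now \eqref{standing} holds, and we go through Lemma \ref{types}. In (A1) the variable $u$ is present, since $h$ is not constant. So $S$ is thin in (A1)--(A4). In (B1) and (B2), \eqref{sign} puts $X$ in a rational hyperplane. In (B3), \eqref{sign} puts $X$ in
$$\Pi=\{x:K_1(w)m_1\ge0\text{ for all }w\}.$$
This is a rational half-space or hyperplane, and $m_1$ is bounded on $S\cap\Pi$. Thus all these types give (ii).

In (B4) and (B5), \eqref{sign} and continuity give $L(p)K(\bar a,p')\le0$ on $X$ for all hyperbolic pairs in $N$. By \eqref{decomp},
\begin{equation}\label{half}
L(\bar a)\le0\quad\text{on }X.
\end{equation}
On $S\cap\{L(\bar a)\le0\}$ we have $\psi\le L(\bar a)\le0$. So $L(\bar a)$ and the arguments of $\psi$ are bounded there, and hence so is the rational form $L(a)$. In (B4) this proves (ii). In (B5) the half-space \eqref{half} need not be rational. It remains to find a rational polyhedron that contains $X$ and lies in this half-space.

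Let $C\subset M$ be the closed convex cone generated by the $a$-components of the points of $X$. Put $\theta(a)=L(\bar a)$, so that $\theta\le0$ on $C$. Apply Lemmas \ref{rot} and \ref{power} to the {\it rational} form $K|_M$. The resulting maps preserve $X$. By \eqref{limit} and continuity,
\begin{equation}\label{cone}
K(a,p')\,p\in C\quad\text{for all }a\in C\text{ and all hyperbolic pairs }(p,p')\text{ in }M.
\end{equation}
If $C$ contains a null vector $p$, then by \eqref{cone} it contains all null vectors near $p$. Now $\theta=K(\cdot,w)$ for some non-zero $w\in V$, and $w$ is not null. If $\theta(p)=0$, then $p$ is a local maximizer of $\theta$ on the null cone. This makes $w$ a multiple of $p$, which is impossible. So $\theta(p)<0$. By \eqref{decomp} and \eqref{cone}, every non-zero vector of $C$ is a sum of one or two null vectors of $C$. Hence $\theta<0$ on $C\setminus\{0\}$.

By compactness, every linear form close to $\theta$ is non-positive on $C$. Choose finitely many such rational forms $\theta_i$ having $\theta$ in their convex hull. Then $\Pi=\bigcap_i\{\theta_i(a)\le0\}$ gives (ii).

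Only (A5) is left, and it gives (iii).
\end{proof}

\begin{theorem}\label{qp}
There is a procedure which, given quadratics $k,e$ in any number of variables, halts if and only if $e$ is bounded below on $X$, and then lists the finite set $e(X)\cap(-\infty,0]$. In particular, it is decidable whether $k(x)=0$, $e(x)\le0$ has an integer solution.
\end{theorem}

\begin{proof}
We use recursion on $n$, the case $n=0$ being trivial. First test (i) by linear algebra. If $e+\lambda k$ is constant, then $e$ is constant on $X$ and Theorem \ref{GS} suffices. If $\Nul(K)\cap\Nul(E)\ne\{0\}$, a unimodular substitution gives
\begin{equation}\label{linearvar}
k=k'(x')+\alpha x_n,\qquad e=e'(x')+\beta x_n,\qquad x'\in\Z^{n-1}.
\end{equation}
If $\alpha=\beta=0$, delete $x_n$. If $\alpha=0\ne\beta$, then $e$ is bounded below on $X$ only when $X=\emptyset$, and we halt in that case alone. If $\alpha\ne0$, then $X$ is a graph over finitely many lattice cosets. On each of them we recurse with the pair $(0,\,e'-\beta k'/\alpha)$.

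If (i) fails, enumerate all candidates for (ii), together with their slabs, and all candidates for (iii). The inclusion $X\subset\Pi$ is checked by Theorem \ref{GS}. The conditions on $S$ are checked by Tarski's procedure. If a descent is found, inspect the integer points with $|x|\le\rho$. If (ii) is verified, the integer points of $S$ lie on finitely many known hyperplanes. On each hyperplane that has integer points, we parametrize them by $\Z^{n-1}$ and recurse.

Any output is correct, so halting implies that $e$ is bounded below on $X$. Conversely, that property passes to the recursive calls, and Theorem \ref{sproc} shows that each search ends. For the last assertion, run the procedure in parallel with a search for a solution.
\end{proof}

\section{Determining the feasibility of the set $\PP$}

\subsection{A local--global principle}

We need a version of Birch's theorem in which the terms of lower degree may vary. The proof follows \cite{Birch}, with the form of Weyl's inequality due to \cite{Diet,Sch}.

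\begin{lemma}\label{circle}
Let $(R,r)=(1,5)$ or $(2,13)$. Let $F_1,\dots,F_R$ be integral quadratic forms all of whose non-trivial rational combinations have rank at least $r$. Then there is an integer $q_0\ge1$ with the following property.

Let $\mathbf f_1,\mathbf f_2,\dots$ be systems of $R$ integral quadratics, each having quadratic parts $F_1,\dots,F_R$ and a zero modulo $q_0$. Suppose that $T_j\to\infty$, and that $\varphi_j(y)=T_j^{-2}\mathbf f_j(T_jy)$ converges coefficientwise to a system $\varphi$ with a non-singular real zero. Then $\mathbf f_j$ has an integer zero for all large $j$.
\end{lemma}

\begin{proof}
Write $\mathbf f=\mathbf f_j$, $T=T_j$ and $\mathrm{e}(t)=\exp(2\pi it)$. No implied constant depends on $j$.

\medskip
\noindent{\it Weyl's inequality.} For $\alpha\in\R^R$, put $Z(\alpha)=\min_{q\ge1}\max(q,T^2\|q\alpha\|)$. By Dirichlet's approximation theorem, $Z(\alpha)\ll T^R$. We claim that, for every $T\ge2$ and every box $\mathcal B$ with sides at most $T$,
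\begin{equation}\label{weyl}
\sum_{x\in\mathcal B\cap\Z^n}\mathrm{e}(\alpha\cdot\mathbf f(x))\ll T^n(\log T)^{n/2}Z(\alpha)^{-r/(2R)},
\end{equation}
with a constant depending only on the $F_i$.

Let $A=2\sum\alpha_iF_i$ and $Y=cZ(\alpha)^{1/R}\le T$, where $c>0$ is small. The claim is trivial if $Y<1$, so let $Y\ge1$. By differencing, the pigeonhole principle and Theorem \ref{shrink}, the squared modulus of the sum is
$$\ll\sum_{|v|_\infty\le T}\prod_{i=1}^n\min\big(T,\|(Av)_i\|^{-1}\big)\ll(T\log T)^n\#\mathcal H(T)\ll(T\log T)^n(T/Y)^n\#\mathcal H(Y).$$
Consider the integer vectors $\big((2F_1v)_i,\dots,(2F_Rv)_i\big)$ for $v\in\mathcal H(Y)$ and $i\le n$. If $R$ of them are independent, Cramer's rule gives $1\le q\ll Y^R$ with $\|q\alpha\|\ll Y^R/T^2$. Then $Z(\alpha)\ll c^RZ(\alpha)$, which is false for small $c$. So a single non-trivial rational combination of the $F_i$ annihilates $\mathcal H(Y)$. Hence $\#\mathcal H(Y)\ll Y^{n-r}$, and \eqref{weyl} follows.

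\medskip
\noindent{\it The asymptotic formula.} Take a smooth weight $w\ge0$ that is positive at the non-singular zero of $\varphi$. Let it be supported in a cube of side at most $1$ on which $\varphi$ is a submersion. Then
$$\sum_{\mathbf f(x)=0}w(x/T)=\int_{(\R/\Z)^R}W(\alpha)\,d\alpha,\qquad W(\alpha)=\sum_{x\in\Z^n}w(x/T)\,\mathrm{e}(\alpha\cdot\mathbf f(x)).$$
By partial summation, $W$ satisfies \eqref{weyl}. Put $\delta=1/10$. The major arcs consist of the points $\alpha=a/q+\beta/T^2$ with $\gcd(a,q)=1$ and $q,|\beta|_\infty\le T^\delta$. They are disjoint for large $T$, and $Z(\alpha)>T^\delta$ outside them. The set $\{Z(\alpha)\le Z\}$ has measure $\ll Z^{R+1}T^{-2R}$, while $r/(2R)=R+1+1/(2R)$. Summing over dyadic $Z$, the minor arcs contribute $o(T^{n-2R})$.

The major arcs have measure $\ll T^{5\delta-2R}$. The $\varphi_j$ have bounded coefficients, so splitting $x$ into classes modulo $q$ gives, on these arcs,
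$$W(\alpha)=T^nq^{-n}\sum_{x\bmod q}\mathrm{e}(a\cdot\mathbf f(x)/q)\;I_j(\beta)+O(T^{n-1+2\delta}),\qquad I_j(\beta)=\int w(y)\,\mathrm{e}(\beta\cdot\varphi_j(y))\,dy .$$
Here $I_j$ is the Fourier transform of the density of the image of $w\,dy$ under $\varphi_j$. For large $j$ these densities are smooth and supported in a fixed compact set. They converge, with all derivatives, to the density for $\varphi$, whose value $J$ at $0$ is positive. Hence $\int_{|\beta|_\infty\le T^\delta}I_j\to J$. Next, \eqref{weyl} with $T=q$ and $Z(a/q)=q$ gives
\begin{equation}\label{series}
\mathcal A(q):=q^{-n}\sum_{\substack{a\bmod q\\ \gcd(a,q)=1}}\ \sum_{x\bmod q}\mathrm{e}(a\cdot\mathbf f(x)/q)\ll q^{-6/5}.
\end{equation}
Since $\mathcal A$ is multiplicative,
$$\sum_{\mathbf f(x)=0}w(x/T)=T^{n-2R}\Big(J\prod_{\ell\text{ prime}}\sigma_\ell+o(1)\Big),$$
where
$$\sigma_\ell=\sum_{i\ge0}\mathcal A(\ell^i)=\lim_{i\to\infty}\ell^{-i(n-R)}\#\{x\bmod\ell^i:\mathbf f(x)\equiv0\}.$$
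By \eqref{series}, $\prod_{\ell>\ell_0}\sigma_\ell\ge1/2$ for some $\ell_0$ depending only on the $F_i$.

\medskip
\noindent{\it The small primes.} Fix $\ell\le\ell_0$, and let the linear and constant coefficients of $\mathbf f$ range over $\Z_\ell$. We show that a zero in $\Z_\ell^n$ implies a non-singular one.

If $R=2$, every non-trivial $\Q_\ell$-combination of $F_1,F_2$ has rank at least $7$. Indeed, a rational or transcendental ratio of coefficients gives rank at least $13$. An irrational algebraic ratio has a distinct conjugate giving the same rank, and the two resulting forms span $F_1$ and $F_2$.

Move the zero to the origin. After an invertible $\Q_\ell$-linear change of the equations, they read $F_i'=0$ for $i\le s$ and $L_i+F_i'=0$ for $i>s$, with independent linear forms $L_i$. The system
$$F_i'=0\ \ (i\le s),\qquad L_i=0\ \ (i>s)$$
has a non-singular zero over $\Q_\ell$. For $s=0$ take the origin. For $s=1$, the form $F_1'$ has rank at least $5$ on the common kernel of the $L_i$, and Theorem \ref{padic} applies. For $s=2$, apply Theorem \ref{padic} modulo the common null space, and then Lemma \ref{smooth}. By the implicit function theorem, a nearby non-singular zero $y$ persists when $L_i$ is replaced by $L_i+\eta F_i'$ with $\eta\ne0$ small. Then $\eta y$ is a non-singular zero of $\mathbf f$ in $\Z_\ell^n$.

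By Hensel's lemma, the set $\Omega$ of coefficient vectors for which $\mathbf f$ has a zero in $\Z_\ell^n$ therefore equals $\{\sigma_\ell>0\}$. It is compact, being a projection of a compact set. It is open, since $\sigma_\ell$ is continuous by \eqref{series}. So $\Omega$ is a union of classes modulo some $\ell^{i_\ell}$, and $\sigma_\ell$ has a positive minimum on it. A system with a zero modulo $\ell^{i_\ell}$ is congruent to one with an exact zero, and so lies in $\Omega$. We may thus take $q_0=\prod_{\ell\le\ell_0}\ell^{i_\ell}$.
\end{proof}

Suppose that $\Nul(F)\cap\Nul(G)=\{0\}$ and that some non-trivial real combination of $F,G$ is semidefinite. After ordering $f,g$ suitably and changing a sign, we obtain a pair $(k,e)$ that satisfies \eqref{standing}. We fix such a choice and call its type in Lemma \ref{types} the type of $(f,g)$.

\begin{theorem}\label{hasse}
Assume that $\Nul(F)\cap\Nul(G)=\{0\}$ and that every non-trivial rational combination of $F,G$ has rank at least $13$. Unless $(f,g)$ has one of the types {\rm(A1)--(A5)},
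$$\PP\ne\emptyset\quad\Longleftrightarrow\quad f\equiv g\equiv0\text{ is solvable modulo every positive integer.}$$
In particular, this equivalence holds if the real intersection is not thin and no non-trivial real combination of $f,g$ is bounded below.
\end{theorem}

\begin{proof}
Assume that the congruences are solvable. If no non-trivial real combination of $F,G$ is semidefinite, then Theorem \ref{finsler}(b) and Lemma \ref{smooth} give a non-singular real zero of $(F,G)$. Apply Lemma \ref{circle} with $\mathbf f_j=(f,g)$ and $T_j=j$.

Otherwise $(k,e)$ has one of the types (B1)--(B5). So $K$ is indefinite and there is a drift, with linear part $D\ne0$ say. Let $\gamma_j,T_j$ be as in its definition. The systems
$$\mathbf f_j=(k\circ\gamma_j,\ e\circ\gamma_j)$$
have quadratic parts $(K,E)$ and zeros modulo every integer. Moreover,
$$T_j^{-2}\mathbf f_j(T_jy)\to\big(K(y),\ E(y)+D(y)\big).$$
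The form $K$ is irreducible, its non-singular real zeros are Zariski dense in its zero set, and it does not divide $ED$. So it has a non-singular real zero $y$ with $E(y)D(y)\ne0$. Rescale $y$ by a non-zero factor so that $E(y)+D(y)=0$. At $y$, the derivative of $K$ in the direction $y$ is $0$, and that of $E+D$ is $E(y)\ne0$. Thus $y$ is a non-singular zero of the limit system. By Lemma \ref{circle}, some $\mathbf f_j$ has an integer zero $x$, and then $\gamma_jx\in\PP$.

For the last assertion, note that $h$ is bounded below in (A1) and (A5), and that $S$ is thin in (A2)--(A4).
\end{proof}

\subsection{The algorithm}

\begin{theorem}\label{main}
There is an algorithm which, given integral quadratics $f,g$ in any number of variables with ${\rm rank}(G)\ge31$, decides whether $f=g=0$ has an integer solution.
\end{theorem}

\begin{proof}
We begin with a reduction that needs no assumption on ranks. If $\Nul(F)\cap\Nul(G)\ne\{0\}$, write $f=f'+\alpha x_n$ and $g=g'+\beta x_n$ as in \eqref{linearvar}. If $\alpha\ne0$, the system is equivalent to $\beta f'-\alpha g'=0$ and $f'\equiv0\pmod\alpha$, which Theorem \ref{GS} decides. The case $\beta\ne0$ is symmetric. If $\alpha=\beta=0$, we delete $x_n$, which changes no rank. So we may assume that $\Nul(F)\cap\Nul(G)=\{0\}$.

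The $13\times13$ minors of $\mu F+\nu G$ are binary forms in $\mu,\nu$. By finding their common rational zeros, we determine which of two cases holds.

\medskip
\noindent{\bf Case 1}: every non-trivial rational combination of $F,G$ has rank at least $13$. Test whether there is a semidefinite combination, and compute the type if there is one. When Theorem \ref{hasse} applies, search in parallel for an integer solution and for a modulus without a solution. Exactly one of the searches ends. In the other types, the bounds of Lemma \ref{types} are found by Tarski's procedure, and we continue as follows.
\begin{itemize}
\item In (A1), there are finitely many possible values of $u$. For each of them $h$ is constant, so the system $k=h=0$ has only one quadratic equation. Apply Theorem \ref{GS}.
\item In (A2), a finite search suffices.
\item In (A3) and (A4), the solutions lie on finitely many hyperplanes, on each of which $a_1$, $a_2$ or $m_1$ is constant. On such a hyperplane, the null space of $H$ is the direction of the remaining $a_i$, or of $b_1$. By \eqref{nf1}, this direction also lies in the null space of the restriction of $K$. So the initial reduction applies. It either decides the system or deletes that variable. In the second event $H$ becomes positive definite, and a finite search suffices.
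\item In (A5), find a descent by enumeration and search the ball $|x|\le\rho$.
\end{itemize}

\noindent{\bf Case 2}: some non-trivial integral combination $k$ of $f,g$ has ${\rm rank}(K)\le12$. Since ${\rm rank}(G)\ge31$, the system is equivalent to $k=g=0$. The translations preserving $k$ form a rational subspace of codimension at most $13$. On it, $G$ has rank at least $31-2\cdot13=5$. So it contains a rational $5$-dimensional subspace $W$ on which $G$ is non-degenerate. Let $W'$ be the $G$-orthogonal complement of $W$. We treat the finitely many cosets of $(W\cap\Z^n)\oplus(W'\cap\Z^n)$ in $\Z^n$ separately. On each of them the system reads
\begin{equation}\label{separated}
k(z)=0,\qquad g_1(y)+e(z)=0,\qquad y\in\Z^5,\ z\in\Z^{n-5},
\end{equation}
where the polynomials are integral and the quadratic part $G_1$ of $g_1$ is non-degenerate. A solution, if there is one, is found by search. So it suffices to give a correct procedure that halts whenever \eqref{separated} is unsolvable.

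For $q\ge1$, let $X_q$ be the set of integer zeros $z$ of $k$ for which $g_1(y)+e(z)\equiv0\pmod q$ is solvable. It consists of the zeros of $k$ in finitely many computable classes modulo $q$. Every solution of \eqref{separated} has $z\in X_q$. Let $q_0$ be given by Lemma \ref{circle} for the single form $G_1$.

Suppose that $G_1$ is indefinite. By Lemma \ref{circle} with $\mathbf f_j=g_1-c$ and $T_j=j$, every integer $c$ that is a value of $g_1$ modulo $q_0$ is a value of $g_1$. So \eqref{separated} is unsolvable if and only if some $X_q$ is empty. We test $q=1,2,\dots$ by Theorem \ref{GS}.

Suppose that $G_1$ is definite. After changing the sign of $g$ and moving a constant into $e$, we may assume that $g_1\ge0$. Every sufficiently large $c$ that is a value of $g_1$ modulo $q_0$ is a value of $g_1$. Indeed, a sequence of exceptions $c_j\to\infty$ would contradict Lemma \ref{circle} with $\mathbf f_j=g_1-c_j$, $T_j=\sqrt{c_j}$ and $\varphi=G_1-1$. Consequently, if \eqref{separated} is unsolvable, then $e$ is bounded below on $X_{q_0}$.

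Run the procedure of Theorem \ref{qp} on the classes making up $X_q$, for all $q$ in parallel. If \eqref{separated} is unsolvable, then for some $q$ it halts on all these classes. Whenever this happens, we obtain the finite set $e(X_q)\cap(-\infty,0]$. The system is solvable exactly when the negative of one of its elements is a value of $g_1$. Since $G_1\succ0$, this is a finite check.
\end{proof}

\begin{corollary}\label{sixty}
There is an algorithm which, given any two integral quadratics, either decides whether they have a common integer zero or returns an equivalent pair in at most $60$ variables. The second outcome occurs only if the given quadratics are polynomials in the same $60$ linear forms.
\end{corollary}

\begin{proof}
Apply the initial reduction above. If it does not decide the system, it has only deleted variables that do not occur, and it leaves ${\rm rank}(F)+{\rm rank}(G)\ge n$. For $n\ge61$, one of the two ranks is at least $31$.
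\end{proof}

The pair in Example \ref{ex1} has type (A3), so the exceptions in Theorem \ref{hasse} cannot simply be omitted. Two more examples illustrate the other mechanisms.

\begin{example}
Let $m\ge13$ and $c_1,c_2\in\Z$, and put
$$f=\sum_{i=1}^mu_i^2-x-c_1,\qquad g=x^2-2y^2-\sum_{i=1}^m i\,u_i^2-c_2 .$$
Every real zero of $(F,G)$ has $u=0$ and is singular, as in Example \ref{ex1}. This time the type is (B4). The map $(x,y)\mapsto(3x+4y,2x+3y)$ preserves $g$ and produces a drift. By Theorem \ref{hasse}, congruences alone decide whether $\PP=\emptyset$.
\end{example}

\begin{example}
Let $k=(8x+1)^2-2y^2-1$ and $e=x$. The solutions of $t^2-2y^2=1$ with $t>0$ have $t=1,3,17,99,\dots$, so that $t\equiv1$ or $3\pmod 8$. Hence no solution with $t<0$ has $t\equiv1\pmod8$, and $e\ge0$ on $X$. Yet no function $e+\lambda k$ is bounded below on $\R^2$. The line $8x+1=0$ separates the hyperbola in the sense of \cite{NSX}, and only one branch carries lattice points. Alternative (ii) of Theorem \ref{sproc} records this with $\Pi=\{x\ge0\}$.
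\end{example}

\section{Conclusion and Discussion}

We have extended Siegel's decidability theorem from one quadratic equation to two, provided that one of them has rank at least $31$. Convex combinations of the equations govern the difficult cases, as they do for real points. For integer points one must also know whether the combination is rational, and how integral isometries act on its linear part.

Pairs in which every combination has rank at most $30$ are not settled here, and we do not claim that $31$ is optimal. Removing the rank condition altogether would need different ideas. A projective intersection $F=G=0$ has a rational point exactly when $F(2x+v)=G(2x+v)=0$ has an integer solution for some non-zero $v\in\{0,1\}^n$. So the cases $n=4$ and $n=5$ already contain the existence of rational points on quartic curves of genus one and on quartic del Pezzo surfaces. Finally, our algorithm searches for certificates whose existence is proved partly by compactness, and we give no bound on its running time.

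\end{document}
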